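# A Short Proof of the Approximation Scheme for k-Median with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In clustering with outliers, one chooses $k$ centers for $n$ points and may leave $m$ of the points unserved. Feng, Zhang, Huang, Xu, and Wang [ISAAC 2019] proved that $k$-median with outliers in $\mathbb{R}^d$, with centers allowed anywhere, has a randomized $(1+\epsilon)$-approximation running in $O(nd(\frac{k+m}{\epsilon})^{(k/\epsilon)^{O(1)}})$ time. We give a short, self-contained proof, with the explicit exponent $O(\frac{k}{\epsilon}\log\frac{2}{\epsilon})$ for $0<\epsilon\le1$. The algorithm repeatedly samples one point and moves a random center toward it, and it succeeds with constant probability. The analysis rests on the triangle inequality, Markov's inequality, and one identity for squared Euclidean distances. We also give a short proof of their second theorem, which concerns $k$-means++ with outliers in metric spaces.

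**Keywords and phrases** Clustering with outliers, approximation schemes, adaptive sampling

## 1 Introduction

Center-based clustering summarizes a point set by $k$ representatives. The $k$-median objective charges every point its distance to the nearest representative, and the $k$-means objective charges the square of that distance. For fixed $k$, Kumar, Sabharwal, and Sen [16] showed that both objectives can be approximated within $1+\epsilon$ in $\mathbb{R}^d$, in time linear in $n$ and $d$.

A few remote points can dominate either objective. Charikar *et al.* [8] therefore proposed allowing a solution to discard $m$ points. In general metrics, constant ratios are achievable in polynomial time (see Krishnaswamy, Li, and Sandeep [15]). For Euclidean $k$-median, Feldman and Schulman [9] reached the ratio $1+\epsilon$ in time exponential in $k+m$. The main theorem of Feng *et al.* [10] makes the dependence on $m$ polynomial for fixed $k$ and $\epsilon$.

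The proof in [10] has several layers. It imports from [16] a procedure that turns a uniform sample of a cluster into a list of candidate medians. To obtain such a sample, it recursively halves the input, samples at each level, and enumerates subsets of the samples. Correctness is shown by Chernoff bounds and a two-case induction over the clusters in order of size, and the running time comes from a two-variable recurrence.

### 1.1 Our Contributions

We prove the main theorem of [10] without these layers.

▶ **Theorem 1.** *Let $P$ be a set of $n$ points in $\mathbb{R}^d$, and let $k\ge1$, $0\le m<n$, and $0<\epsilon\le1$. A randomized algorithm finds, with probability at least $1-1/e$, a $(1+\epsilon)$-approximate solution to $k$-median with $m$ outliers and centers in $\mathbb{R}^d$. Its running time is*
$$O\Big(nd\Big(\frac{k+m}{\epsilon}\Big)^{O(\frac{k}{\epsilon}\log\frac{2}{\epsilon})}\Big).$$

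Neither $k$ nor $m$ is exceeded. The proof never needs a representative sample of a cluster, or the median of any set. As long as the current solution is poor, we have a fair chance of drawing a point that is noticeably closer to its optimal center than to every current center. Moving a center a fixed fraction of the way toward that point shrinks its distance to the optimal center by a fixed factor. Outliers only add a factor of $m+1$ to the sampling estimate.

For completeness, we also treat the second theorem of [10].

▶ **Theorem 2.** *Let $P$ be a set of $n$ points in a metric space, and let $k\ge1$, $0\le m<n$, and $0<\epsilon\le1$. With probability at least $1/2$, the first $m+O(k/\epsilon^4)$ points drawn by $k$-means++ include at most $k$ points that are the centers of a $(4+\epsilon)$-approximate solution to $k$-means with $m$ outliers.*

Setting $\epsilon=1$ gives ratio $5$ with $O(k+m)$ samples. This implies the statement in [10], which has ratio $6+\epsilon$ and $O((k+m)/\epsilon)$ samples. Their corollary is implied in the same way.

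▶ **Corollary 3.** *Metric $k$-means with $m$ outliers, where input points may serve as centers, has a randomized $5$-approximation with success probability at least $1/2$ and running time $O(n(\beta(k+m))^k)$, for an absolute constant $\beta$.*

The ratio $4+\epsilon$ is not new. Goyal, Jaiswal, and Kumar [11] obtained it with a related sampling algorithm.

### 1.2 Other Related Work

The closest algorithm to ours is that of Abbasi *et al.* [1], which builds on Bădoiu, Har-Peled, and Indyk [6]. The outline of picking a badly served point, guessing its cluster, and updating that center is theirs. The algorithm of [1] guesses the optimal value, stores distance constraints for each center, and solves these constraints after each guess. Its analysis goes through the notion of scatter dimension. It applies to objectives that are monotone norms, and the objective with outliers is not a norm.

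Our update is the online $k$-means step of MacQueen [17] with a constant step size. Bădoiu and Clarkson [5] use a similar step for minimum enclosing balls, and we count the steps in the style of the perceptron mistake bound. Sampling according to distance is familiar from $k$-means++ [4]. Jaiswal, Kumar, and Sen [14] used it to replace the recursion of [16] when there are no outliers, while retaining subset enumeration and a sampling lemma for single clusters. Capping the sampling weights to control outliers is an idea of Bhaskara, Vadgama, and Xu [7]. Here the cap is simply the cost of the current solution. Our contribution is the combination of these ideas and its short analysis. Section 4 adapts the cluster-covering argument of Aggarwal, Deshpande, and Kannan [2], a style of argument also used in [10].

Among later results on outliers, the reductions to the outlier-free problem [3, 13] take time exponential in $m$, so they do not give Theorem 1. Huang *et al.* [12] construct coresets of size $O(m+\mathrm{poly}(k/\epsilon))$ using ring decompositions, range-space sampling, and terminal embeddings. The reduced instance must then still be solved. Zhang, Huang, and Feng [18] give an approximation scheme for Euclidean $k$-means with outliers and fixed $k$. Our proofs use none of the results cited in this section.

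## 2 Preliminaries

For a point $x$ and a finite nonempty set $C$ in a metric space $(X,\mathbf d)$, put $\mathbf d(x,C)=\min_{c\in C}\mathbf d(x,c)$. For a finite set $A$, put $\Phi(A,C)=\sum_{x\in A}\mathbf d(x,C)^z$. Here $z=1$ for $k$-median (Section 3) and $z=2$ for $k$-means (Section 4).

▶ **Definition 4** (clustering with outliers). *Given $P\subseteq X$ of size $n$, and integers $k\ge1$ and $0\le m<n$, find a set $C\subseteq X$ of at most $k$ centers minimizing*
$$\mathrm{cost}(C)=\min_{Z\subseteq P,\ |Z|=m}\Phi(P\setminus Z,C).$$

The best $Z$ consists of the $m$ points farthest from $C$. Given the $n$ distances, it can be found in $O(n)$ time by selection. As usual, real arithmetic has unit cost, and drawing one of $n$ items according to given weights takes $O(n)$ time.

For the analysis, fix an optimal solution, with value $\mathrm{OPT}$ and centers $o_1,\dots,o_k$. Let $I$ be the set of its $n-m$ inliers, and let $P_j\subseteq I$ be the cluster served by $o_j$. Empty clusters are omitted from all definitions and sums.

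## 3 k-Median with Outliers in Euclidean Space

In this section $X=\mathbb{R}^d$. We use the parameters
$$\delta=\frac{\epsilon}{9},\qquad L=2+\Big\lceil\frac4\delta\ln\frac1\delta\Big\rceil,\qquad T=kL,\qquad p=\frac{\delta}{k(m+1)}.$$

### 3.1 The Algorithm

The algorithm runs $\lceil p^{-T}\rceil$ independent copies of the trial in Figure 1. It returns the cheapest center set recorded in any of them, and discards the $m$ points farthest from that set. Throughout a trial, $C$ denotes the current set $\{c_1,\dots,c_k\}$.

> **Algorithm Trial**
>
> Place $c_1,\dots,c_k$ at the origin and record $C$. Then perform $T$ rounds of the following steps.
>
> 1. Compute $\tau=\mathrm{cost}(C)$. If $\tau=0$, stop.
> 2. Draw $x\in P$ with probability proportional to $w(x)=\min\{\mathbf d(x,C),\tau\}$.
> 3. Independently draw $j\in\{1,\dots,k\}$ uniformly.
> 4. If this is the first time $j$ is drawn, set $c_j\leftarrow x$. Otherwise set $c_j\leftarrow(1-\delta)c_j+\delta x$.
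> 5. Record $C$.

**Figure 1** One trial of the algorithm.

### 3.2 Analysis

The approximation guarantee comes from the following lemma.

▶ **Lemma 5.** *With probability at least $p^T$, a trial records a set $C$ with $\mathrm{cost}(C)\le(1+\epsilon)\mathrm{OPT}$.*

We define useful points and show that one is drawn with fair probability while the solution is poor (Claim 6). We then show that each useful point yields progress (Claim 7), and that the progress cannot continue for $T$ rounds.

Let $r_j=\frac1{|P_j|}\sum_{x\in P_j}\|x-o_j\|$, so that $\sum_j|P_j|r_j=\mathrm{OPT}$. A point $x\in P_j$ is *useful* for $C$ if
$$\text{(a)}\quad\|x-o_j\|\le r_j/\delta\qquad\text{and}\qquad\text{(b)}\quad\|x-o_j\|+\delta r_j<(1-\delta)\,\mathbf d(x,C).$$

▷ **Claim 6.** If $\mathrm{cost}(C)>(1+\epsilon)\mathrm{OPT}$, then Step 2 draws a useful point with probability at least $\delta/(m+1)$.

*Proof.* Let $F=\Phi(I,C)$. Then $F\ge\tau>(1+\epsilon)\mathrm{OPT}$. Define the *excess* of $x\in P_j$ to be $\mathbf d(x,C)-\|x-o_j\|$. The total excess of $I$ is
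$$F-\mathrm{OPT}\ \ge\ \frac{\epsilon}{2+\epsilon}(F+\mathrm{OPT})\ \ge\ 3\delta(F+\mathrm{OPT}).$$

By Markov's inequality, at most $\delta|P_j|$ points of $P_j$ violate (a), and none do if $r_j=0$. By the triangle inequality, each of them has excess at most $\mathbf d(o_j,C)$. The inliers violating (a) thus have total excess at most
$$\delta\sum_j|P_j|\,\mathbf d(o_j,C)\ \le\ \delta\sum_j\sum_{y\in P_j}\big(\mathbf d(y,C)+\|y-o_j\|\big)\ =\ \delta(F+\mathrm{OPT}).$$

Any other point $x\in P_j$ that is not useful violates (b), so its excess is at most $\delta(\mathbf d(x,C)+r_j)$. These bounds are nonnegative, and their sum over all of $I$ is $\delta(F+\mathrm{OPT})$.

The set $U$ of useful points therefore has total excess at least $\delta(F+\mathrm{OPT})$. In particular, $\Phi(U,C)\ge\delta F$.

Now consider the weights. For $x\in I$, both $\mathbf d(x,C)$ and $\tau$ are at most $F$, so $w(x)\ge\tau\,\mathbf d(x,C)/F$. Hence $U$ has weight at least $\delta\tau$. The $n-m$ points nearest to $C$ have total weight at most $\tau$, and each of the other $m$ points has weight at most $\tau$. Hence $P$ has weight at most $(m+1)\tau$. ◁

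▷ **Claim 7.** Let $x\in P_j$ be useful for $C$, let $c\in C$, and let $c'=(1-\delta)c+\delta x$. Then
$$\|c-o_j\|>\delta r_j\qquad\text{and}\qquad\|c'-o_j\|^2\le(1-\delta)\|c-o_j\|^2.$$

*Proof.* By (b), we have $\|x-o_j\|+\delta r_j<(1-\delta)\|x-c\|$. This gives $\|c-o_j\|\ge\|x-c\|-\|x-o_j\|>\delta r_j$. It also shows that the bracket is negative in the identity
$$\|c'-o_j\|^2=(1-\delta)\|c-o_j\|^2+\delta\Big[\|x-o_j\|^2-(1-\delta)\|x-c\|^2\Big].$$
To verify the identity, take $o_j$ as the origin and expand both sides. ◁

**Proof of Lemma 5.** Call a round *lucky* if the drawn point $x$ is useful for the current $C$ and the drawn index $j$ satisfies $x\in P_j$.

A trial cannot have $T=kL$ lucky rounds. If it did, some index $j$ would be drawn at least $L$ times. Its first draw places $c_j$ within distance $r_j/\delta$ of $o_j$, by (a). By Claim 7, after its next $L-2$ draws,
$$\|c_j-o_j\|^2\ \le\ (1-\delta)^{L-2}\,\frac{r_j^2}{\delta^2}\ \le\ \delta^4\cdot\frac{r_j^2}{\delta^2}\ =\ (\delta r_j)^2.$$
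But Claim 7 also gives $\|c_j-o_j\|>\delta r_j$ just before its $L$-th draw, a contradiction.

Let $E_t$ be the event that the first $t$ rounds are all lucky, or that a set of cost at most $(1+\epsilon)\mathrm{OPT}$ is recorded no later than round $t$. The event $E_0$ always holds. Whatever the history, if no such set has been recorded, then the next round takes place and, by Claim 6, is lucky with probability at least $\frac{\delta}{m+1}\cdot\frac1k=p$. Thus $\Pr[E_t\mid E_{t-1}]\ge p$, and so $\Pr[E_T]\ge p^T$. Since $T$ lucky rounds are impossible, $E_T$ implies that the required set is recorded. ◀

**Proof of Theorem 1.** By Lemma 5, all $\lceil p^{-T}\rceil$ trials fail with probability at most $(1-p^T)^{p^{-T}}\le1/e$.

A round takes $O(ndk)$ time, so the total time is $O(ndkTp^{-T})$. Put $K=(k+m)/\epsilon$. Since $1/p\le9K^2$ and $kT\le2^T$, the time is $O(nd(18K^2)^T)$. If $K\ge2$, this is $O(ndK^{7T})$, where $T=O(\frac k\epsilon\log\frac2\epsilon)$. If $K<2$, then $k=1$, $m=0$, and $\epsilon>1/2$, so the time is $O(nd)$. ◀

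## 4 k-Means with Outliers in Metric Space

In this section $X$ is any metric space, and $\Phi$ sums squared distances. The $k$-means++ process [4] draws its first point uniformly from $P$. When the set drawn so far is $C$, it draws $x\in P$ with probability $\mathbf d(x,C)^2/\Phi(P,C)$. It halts if $\Phi(P,C)=0$. No point is drawn twice.

We track an upper bound $\Psi$ on the cost of the best $k$ drawn points. While $\Psi$ is large, a drawn inlier has a fair chance of landing near an optimal center that has no drawn point nearby.

Define
$$\rho_j=\Big(\frac1{|P_j|}\sum_{x\in P_j}\mathbf d(x,o_j)^2\Big)^{1/2},\qquad D_j=\mathbf d(o_j,C),\qquad\Psi=\sum_j|P_j|(\rho_j+D_j)^2.$$
Let $C'\subseteq C$ consist of one nearest point to each $o_j$. Then $\mathbf d(x,C')\le\mathbf d(x,o_j)+D_j$ for $x\in P_j$. By Cauchy–Schwarz, the mean of $\mathbf d(x,o_j)$ over $P_j$ is at most $\rho_j$. Squaring and summing therefore gives
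$$\Phi(I,C)\le\Phi(I,C')\le\Psi.\tag{1}$$
As $|C'|\le k$, it suffices to reach $\Psi\le(4+\epsilon)\mathrm{OPT}$.

Put $\gamma=\epsilon/20$ and $q=\gamma^4/9$. Call $P_j$ *covered* if $D_j\le(1+2\gamma)\rho_j$. Let $B_j=\{x\in P_j:\mathbf d(x,o_j)\le(1+\gamma)\rho_j\}$, and let $B$ be the union of the sets $B_j$ over the uncovered clusters. Drawing a point of $B$ covers a new cluster, and covered clusters stay covered.

▶ **Lemma 8.** *If $\Psi>(4+\epsilon)\mathrm{OPT}$, then $\Phi(B,C)\ge q\Psi$.*

**Proof.** Since $\sum_j|P_j|\rho_j^2=\mathrm{OPT}$, the covered clusters contribute at most
$$4(1+\gamma)^2\,\mathrm{OPT}\le(4+\epsilon/2)\,\mathrm{OPT}\le(1-\gamma)\Psi$$
to $\Psi$. The uncovered clusters thus contribute at least $\gamma\Psi$.

Let $P_j$ be uncovered. Markov's inequality gives $|B_j|\ge(1-(1+\gamma)^{-2})|P_j|\ge\gamma|P_j|$. Moreover $\rho_j<(\rho_j+D_j)/(2+2\gamma)$, so every $x\in B_j$ satisfies
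$$\mathbf d(x,C)\ \ge\ D_j-(1+\gamma)\rho_j\ =\ (\rho_j+D_j)-(2+\gamma)\rho_j\ \ge\ \frac\gamma3(\rho_j+D_j).$$
Hence $\Phi(B_j,C)\ge\frac{\gamma^3}9|P_j|(\rho_j+D_j)^2$. Summing over the uncovered clusters proves the lemma. ◀

**Proof of Theorem 2.** Let the process run until it halts. Call a draw after the first *active* if $\Psi>(4+\epsilon)\mathrm{OPT}$ just before it. By Lemma 8, the process cannot halt while this inequality holds. Since $\Psi$ never increases, the active draws are consecutive and directly follow the first draw. Once they end, $\Psi\le(4+\epsilon)\mathrm{OPT}$.

By Lemma 8 and (1), given any history, an active draw is at least $q$ times as likely to land in $B$ as in $I$. At most $k$ draws land in the current set $B$. Summing over the draws, the expected number of active draws that land in $I$ is at most $k/q$. By Markov's inequality, this number is at most $2k/q$ with probability at least $1/2$.

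At most $m$ draws land outside $I$. So, with probability at least $1/2$, we have $\Psi\le(4+\epsilon)\mathrm{OPT}$ after at most $N=1+m+\lceil2k/q\rceil=m+O(k/\epsilon^4)$ draws. By (1), the set $C'$ is then as required. ◀

**Proof of Corollary 3.** Apply Theorem 2 with $\epsilon=1$, so that $N=O(k+m)$. With constant-time access to distances, drawing the points takes $O(nN)$ time. Evaluating all $k$-tuples of drawn points takes $O(nkN^k)=O(n(2N)^k)$ time. Return the cheapest tuple. ◀
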